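# A Lower Bound for Boolean Penalty Methods with Full Access to the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Boolean penalty method of Mauricio and Maculan finds an ε-optimal solution of a constrained 0–1 program with about $\log_2(D/\varepsilon)$ evaluations of the penalty, where $D$ is the gap between the initial bounds. We show that, unless NP ⊆ P/poly, this count is optimal up to an additive constant. This holds even for randomized polynomial-time methods that read every coefficient and receive an exact minimizer from each evaluation. The hard programs are linear and have two constraints, and $D/\varepsilon$ may be exponential in a fixed power of their size. If SAT has no subexponential circuits, then the least number of evaluations for a polynomial-time method that never fails is exactly $\lceil\log_2(1+D/(2\varepsilon))\rceil$. We obtain corresponding thresholds when the constraints may be given a bounded common weight, and when the parameter may exceed the optimal value only a limited number of times.

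**Key words:** 0–1 programming; Boolean penalty; Bisection; Lower bounds; Query complexity

## 1. Introduction

We ask how many penalty subproblems must be solved in order to solve a feasible program

$$\text{(P):}\qquad f^*=\min\{f(x):\ F_i(x)\le 0,\ i=1,\dots,m,\ \ x\in B^n=\{0,1\}^n\}.$$

Write $F=\max_iF_i$. A point $x\in B^n$ is *ε-optimal* if $f(x)\le f^*+\varepsilon$ and $F(x)\le\varepsilon$. Bounds for $f^*$ are given, and after a translation they read $0\le f^*\le D$.

Mauricio and Maculan [11] compute $f^*$ as the least root of the Boolean penalty

$$h^r(t)=\min_{x\in B^n}\max\{f(x)-t,\ F(x)\},$$

a discrete counterpart of the function used in level methods [2, 9]. Their first algorithm keeps $t\le f^*$ and makes at most $\lceil D/\varepsilon\rceil$ evaluations. For their second, an accelerated bisection, they give the bound $\log_2(D/\varepsilon)+1$. Each evaluation is an NP-hard problem. It is therefore natural to try to choose $t$ better by cheap means, such as relaxations, heuristics, or a study of the minimizers already obtained.

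The lower bounds known to us do not exclude such improvements. The optimality of bisection for root finding [12] concerns a function that can only be sampled, whereas here the data are available. The bounded query theorems of Krentel [8] and of Amir, Beigel and Gasarch [1] allow access to the data, but each reply is one bit, whereas an evaluation of $h^r$ returns a whole solution. The closest work is that of Krajíček, Pudlák and Sgall [7], extended by Ježil and Tsintsilidas [6]. Assuming NP ⊄ P/poly, they prove hierarchy theorems for the number of better solutions that a polynomial-time student must obtain from a teacher. Their teacher chooses how much to improve. Here the method prescribes the level $t$ and receives an exact minimizer.

We show that, under the same assumption, access to the data is of almost no use in the worst case. For small $D/\varepsilon$ one could hide each possible optimal value behind its own satisfiability instance. The difficulty is to hide exponentially many values in a program of polynomial size, in such a way that complete feasible solutions at levels chosen by the method do not disclose the optimum.

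Section 2 defines the methods considered and constructs these programs. Section 3 gives an algorithm (Theorem 1) and the matching conditional lower bound (Theorem 3). Section 4 lists some values of the resulting threshold, and Section 5 discusses the scope of the result.

## 2. Programs that hide their optimal value

### 2.1. DEFINITIONS

We allow a weight $\rho>0$ on the constraints and put

$$H(x;t,\rho)=\max\{f(x)-t,\ \rho F(x)\},\qquad h^r(t,\rho)=\min_{x\in B^n}H(x;t,\rho).$$

The penalty of [11] is the case $\rho=1$.

DEFINITION 2.1. An *evaluation* at $(t,\rho)$ returns a minimizer $x(t,\rho)$ of $H(\cdot;t,\rho)$. Ties are broken in favour of smaller $f$, and then of smaller $F$. The evaluation is an *overshoot* if $t>f^*$.

No further ties will occur in our examples. A lower bound for this rule also applies to methods that must accept any minimizer. The next lemma is Corollary 1 of [11] with a weight.

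LEMMA 1. *Let $h=h^r(t,\rho)$ and $x=x(t,\rho)$. If $h\le0$, then $x$ is feasible and $f(x)\le t$. If $h>0$, then $f(x)\le t+h\le f^*$.*

*Proof.* We have $f(x)-t\le h$ and $\rho F(x)\le h$. Comparison with an optimal solution gives $h\le\max\{f^*-t,0\}$. ∎

A *parameter list* $\theta=(D,\varepsilon,q,w,\Gamma)$ consists of positive rationals $D,\varepsilon$ and integers $q\ge1$, $0\le w\le q$, $\Gamma\ge1$. Its length $|\theta|$ is measured with $q$ in unary and the other entries in binary.

DEFINITION 2.2. A *polynomial method* is a randomized polynomial-time algorithm, possibly with polynomial advice. It receives $\theta$ and all the rational coefficients of a 0–1 linear program with $0\le f^*\le D$. It may request evaluations for this program at rational pairs $(t,\rho)$, at unit cost. A run *succeeds* if it outputs an ε-optimal solution after at most $q$ evaluations, all with $0<\rho\le\Gamma$, of which at most $w$ are overshoots.

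We may assume that a method obeys its time bound whatever replies it receives, and that it stops rather than exceed $q$ evaluations or use a forbidden weight.

The threshold for $D/\varepsilon$ will be

$$N=N(q,w)=\Gamma\sum_{i=1}^{w+1}\binom qi+\sum_{i=1}^{w}\binom qi. \tag{1}$$

We use (1) for all $q,w\ge0$, and set $N(q,-1)=-1$. Then $N(0,w)=0$ for $w\ge0$, and Pascal's rule gives

$$N(q,w)=\big(N(q-1,w-1)+1\big)+\Gamma+N(q-1,w)\qquad(q\ge1,\ w\ge0). \tag{2}$$

For the rest of Section 2, fix $\theta$ with $D/\varepsilon>N$, and put

$$R=\lceil D/\varepsilon\rceil\ge N+1\ge2,\qquad k=\lceil\log_2R\rceil,\qquad V=\{0,\dots,R-1\}.$$

Multiplying $f,F,t,D,\varepsilon$ by a common positive number changes nothing in the problem. Since $D/(R-1)>\varepsilon$, we may therefore construct the programs under the normalization

$$D=R-1,\qquad \varepsilon<1.$$

### 2.2. CELLS AND CARDS

The optimal value will be a number $a\in V$. We first divide the values $v\ge a$ into a small number of simply described cells.

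Let $p$ be a prime, to be chosen later. To $v=\sum_{i<k}v_i2^i$, with $v_i\in\{0,1\}$, attach $k+p$ coordinates in $\mathbb Z_p$:

$$e_j(v)=v_j\quad(0\le j<k),\qquad e_{k+z}(v)=\sum_{i<k}v_iz^i \bmod p\quad(0\le z<p).$$

For $a\in V$, partition $\{a,\dots,2^k-1\}$ into sets $I_1,\dots,I_k$, each of which is empty or is defined by prescribing some binary digits. To do this, write $2^k-a$ as a sum of at most $k$ distinct powers of two, and cut blocks of these lengths from the top of the interval, longest first.

Call the numbers $1,\dots,kp$ *cards*. A *key* is a triple $\sigma=(a,z,\pi)$, where $a\in V$, $z\in\mathbb Z_p$, and $\pi$ is a bijection from $\{1,\dots,k\}\times\mathbb Z_p$ to the cards. The card $\pi(i,y)$ belongs to the *cell*

$$\{v\in I_i:\ e_{k+z}(v)=y\}.$$

For $v\in V$ with $v\ge a$, let $c_\sigma(v)$ be the card of the cell containing $v$.

A *position* is a triple $(c,j,u)$ consisting of a card $c$, an index $0\le j<k+p$ and a value $u\in\mathbb Z_p$. There are $M=kp^2(k+p)$ positions. Given a key, a position $(c,j,u)$ with $c=\pi(i,y)$ is *closed* in the following cases:

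- $I_i$ is empty;
- $j<k$, and $I_i$ prescribes for digit $j$ a value other than $u$;
- $j=k+z$ and $u\ne y$.

All other positions are *open*. A card $c$ *fits* $v$ if $(c,j,e_j(v))$ is open for every $j$.

LEMMA 2. *Let $v,v'\in V$.*

(i) *If $v<a$, no card fits $v$. If $v\ge a$, exactly one card fits $v$, namely $c_\sigma(v)$.*

(ii) *If $v\ne v'$, then $e_{k+z}(v)=e_{k+z}(v')$ for at most $k-1$ values of $z$.*

*Proof.*

(i) By definition, a card fits $v$ exactly when its cell contains $v$. The cells partition $\{a,\dots,2^k-1\}$.

(ii) Such a $z$ is a root of $\sum_i(v_i-v_i')z^i$, a nonzero polynomial over $\mathbb Z_p$ of degree at most $k-1$. ∎

### 2.3. THE PROGRAMS AND THEIR MINIMIZERS

Encode Boolean formulas as strings, with padding allowed. Among the formulas of length $\ell$, let $Y_\ell$ consist of those with exactly one satisfying assignment, and $Z_\ell$ of those with none. We take $\ell$ large enough that both sets are nonempty.

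A *table* $\Phi$ places a formula $\varphi_{c,j,u}\in Y_\ell\cup Z_\ell$ at every position. It *realizes* a key if the formulas at open positions lie in $Y_\ell$ and those at closed positions lie in $Z_\ell$.

The following lemma uses the usual encoding of a circuit by linear equations, followed by their aggregation (cf. [3]).

LEMMA 3. *From any table $\Phi$ one can construct, in time polynomial in $k,p,\ell$, a linear form $\alpha$ with integer coefficients in 0–1 variables $x$. The variables include a switch $\xi$ and the $k$ binary digits of a number $\operatorname{val}(x)$. Moreover:*

(i) *The zeros of $\alpha$ in $B^n$ are the origin and one point $X(v,c)$ for each $v\in V$ and card $c$ such that all the formulas $\varphi_{c,j,e_j(v)}$ are satisfiable. At this point $\xi=1$ and $\operatorname{val}=v$.*

(ii) *The point $X(v,c)$ can be computed in polynomial time from $\Phi$, $v$, $c$ and the satisfying assignments of these $k+p$ formulas.*

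*Proof.* Build a circuit of NAND gates whose inputs are $v$, $c$ and strings $\omega_j\in\{0,1\}^\ell$, $0\le j<k+p$. It accepts if $v\in V$, $c$ is a card, and each $\omega_j$ is a satisfying assignment of $\varphi_{c,j,e_j(v)}$ padded with zeros. This can be done in polynomial time.

Introduce variables $y,\bar y$ for each input bit, and $g,g'$ for each gate. Write the equations

$$y+\bar y-\xi=0,\qquad g_1+g_2+2g-g'-2\xi=0,\qquad g_{\rm out}-\xi=0,$$

where $g_1,g_2$ are the two variables entering the gate $g$.

If $\xi=0$, induction along the circuit shows that all variables vanish. If $\xi=1$, the gate equation forces $(g,g')=(1,0),(1,1),(0,0)$ for $g_1+g_2=0,1,2$, respectively. Hence the solutions with $\xi=1$ correspond bijectively to the accepted inputs, and they are obtained by evaluating the circuit.

Number the left-hand sides $E_0,E_1,\dots$, and set $\alpha=\sum_i5^iE_i$. On $B^n$ we have $|E_i|\le4$. If $E_i(x)$ is the first nonzero value, then $\alpha(x)$ is not divisible by $5^{i+1}$. Thus $\alpha(x)=0$ exactly when all the equations hold. ∎

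Put

$$\kappa=\frac{1+\varepsilon}2,\qquad \eta=\frac{1-\kappa}{2^k},\qquad \Lambda=2^k+\Gamma+1,$$

$$f(x)=\operatorname{val}(x)+\xi-1,\qquad F_0(x)=\kappa(1-\xi)-\eta\operatorname{val}(x).$$

We define two programs on $B^n$:

$$P_2(\Phi):\quad\text{minimize } f\quad\text{s.t.}\quad F_0+\Lambda\alpha\le0,\quad F_0-\Lambda\alpha\le0;$$

$$P_1(\Phi):\quad\text{minimize } f-\Lambda\alpha\quad\text{s.t.}\quad F_0+\Lambda\alpha\le0.$$

Their coefficients are computed from the table, without knowledge of any key.

For a pair $(t,\rho)$, let $b=b(t,\rho)$ be the least $v\in V$ such that $v=R-1$ or $v+1-t\ge-\rho\eta v$. Thus $b$ is $\lceil(t-1)/(1+\rho\eta)\rceil$, truncated to $V$. Define

$$\nu(a;t,\rho)=\begin{cases}\bot&\text{if } a\ge t+\rho\kappa,\\ \max\{a,b\}&\text{otherwise.}\end{cases}$$

LEMMA 4. *Let $\Phi$ realize $\sigma=(a,z,\pi)$. Then $P_2(\Phi)$ has optimal value $a$, and its only ε-optimal solution is $X(a,c_\sigma(a))$. For all real $t$ and $0<\rho\le\Gamma$, with $\nu=\nu(a;t,\rho)$,*

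$$x(t,\rho)=\begin{cases}0&\text{if }\nu=\bot,\\ X(\nu,c_\sigma(\nu))&\text{otherwise.}\end{cases} \tag{3}$$

*The same holds for $P_1(\Phi)$, with (3) restricted to $0\le t\le D$.*

*Proof.*

(i) By Lemmas 2 and 3, the points of $P_2(\Phi)$ are of three kinds:

- the origin, where $(f,F)=(-1,\kappa)$;
- for each $v\in V$ with $v\ge a$, the point $X(v,c_\sigma(v))$, where $(f,F)=(v,-\eta v)$;
- points with $|\alpha|\ge1$, where $f\ge-1$ and $F\ge\Lambda-1>1$.

Since $\varepsilon<\kappa<1$, the assertions on optimality follow. A point of the third kind is never returned, because the origin is preferred to it.

(ii) At a point of the second kind, $H$ equals $G(v)=\max\{v-t,-\rho\eta v\}$. For $v<b$ we have $G(v+1)<-\rho\eta v\le G(v)$. For $b\le v<R-1$ we have $G(v+1)\ge v+1-t\ge G(v)$. So the least minimizer of $G$ on $\{a,\dots,R-1\}$ is $\max\{a,b\}$.

At the origin, $H=\max\{-1-t,\rho\kappa\}$. If $a\ge t+\rho\kappa$, then $G(v)\ge a-t\ge H(0;t,\rho)$ for all $v\ge a$, and the origin is returned. Otherwise $G(a)<\rho\kappa\le H(0;t,\rho)$. This proves (3).

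(iii) The two programs agree on the zeros of $\alpha$. In $P_1(\Phi)$, a point with $\alpha\ge1$ has constraint value at least $\Lambda-1>1$. A point with $\alpha\le-1$ has objective value at least $\Lambda-1\ge D+\Gamma+1$. Neither is ε-optimal, and for $0\le t\le D$ both have $H>\rho\kappa=H(0;t,\rho)$. ∎

## 3. The number of evaluations

### 3.1. AN ALGORITHM

The upper bound is an adjustment of the algorithms of [11]. The levels are placed according to (2), a variant of the classical egg-dropping recurrence. No normalization is assumed in this subsection.

ALGORITHM 3.1

(0) Given $\theta$, set $\underline t:=0$.

(1) Set $t:=\underline t+(N(q-1,w-1)+1)\varepsilon$. Compute $x:=x(t,\Gamma)$ and $h:=h^r(t,\Gamma)$.

(2) If $0<h\le\Gamma\varepsilon$, return $x$.

(3) If $h\le0$, set $\hat x:=x$ and $w:=w-1$. Otherwise set $\underline t:=t+\Gamma\varepsilon$.

(4) Set $q:=q-1$. If $q=0$ or $w=-1$, return $\hat x$. Otherwise go to (1).

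THEOREM 1. *If $D/\varepsilon\le N(q,w)$, then Algorithm 3.1 succeeds on every program (P), linear or not, with $0\le f^*\le D$.*

*Proof.* By Lemma 1, a point returned in Step 2 is ε-optimal. The same lemma gives $\underline t\le f^*$ throughout, with strict inequality once $\underline t$ has been updated. An overshoot gives $h\le0$ and lowers $w$. When $w=0$ we have $t=\underline t$, which is not an overshoot. So the limits on the evaluations are respected.

Consider $U=\underline t+N(q,w)\varepsilon$ at the end of an iteration. By (2), an iteration with $h>\Gamma\varepsilon$ leaves $U$ unchanged. After an iteration with $h\le0$, the point $\hat x$ is feasible and $f(\hat x)\le t=U+\varepsilon$. Hence $f(\hat x)\le U+\varepsilon$ whenever $\hat x$ is defined.

At a stop in Step 4 we have $U\le\underline t\le f^*$, so $\hat x$ is ε-optimal if it is defined. If it were not defined, $U$ would have kept its initial value. This would give $D\le U=\underline t<f^*$, which is impossible. ∎

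### 3.2. LOWER BOUND ANALYSIS

We begin with procedures that see nothing but $\nu$.

LEMMA 5. *Suppose a deterministic procedure asks at most $q$ questions $(t,\rho)$ with $0<\rho\le\Gamma$, receives the answers $\nu(a;t,\rho)$, and names a number. Given $w\ge0$, say that it finds $a$ if it names $a$ and at most $w$ of its questions have $t>a$. Then it finds at most $N(q,w)+1$ elements of $V$. At most $N(q,w)$ of them are found in runs containing an answer other than $\bot$.*

*Proof.* We use induction on $q$. Both bounds hold if no question is asked. Otherwise the first question divides $V$ into three classes.

(i) *The values with $a\le b$ and $a<t$.* They all receive the answer $b$, and one overshoot is used. So at most $N(q-1,w-1)+1$ of them are found. This includes the case $w=0$, in which none is found.

(ii) *The values with $a\ge t+\rho\kappa$.* They all receive $\bot$. At most $N(q-1,w)+1$ of them are found, and at most $N(q-1,w)$ in runs containing another answer.

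(iii) *The remaining values.* There are at most $\Gamma$ of these. Indeed, suppose first that $t>b$. Such a value then satisfies $b<a<t+\rho\kappa$. In particular $b<R-1$, so $t\le b+1+\rho\eta b$, and

$$b<a<b+1+\rho(\eta b+\kappa)\le b+1+\Gamma.$$

Suppose next that $t\le b$. Then $b=0$, since for $b\ge1$ minimality gives $b-t<-\rho\eta(b-1)\le0$. Hence $0\le a<t+\rho\kappa<\Gamma$.

Adding the three contributions and using (2) proves both bounds. ∎

The next lemma is a standard minimax argument, as in [10] and in Nisan's proof of the hard-core lemma [5]. Negations are not counted in the size of a circuit. A circuit *separates* $Y_\ell$ from $Z_\ell$ if it equals 1 on $Y_\ell$ and 0 on $Z_\ell$.

LEMMA 6. *Let $s\ge\ell$ and $0<\tau<1$. Either a circuit of size polynomial in $s$ and $1/\tau$ separates $Y_\ell$ from $Z_\ell$, or there are distributions $\mu_Y$ on $Y_\ell$ and $\mu_Z$ on $Z_\ell$ such that*

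$$|\mathbb E_{\mu_Y}\Psi-\mathbb E_{\mu_Z}\Psi|\le\tau\quad\text{for every circuit }\Psi\text{ of size at most }s. \tag{4}$$

*Proof.* Consider the finite zero-sum game in which one player chooses $\Psi$, the other chooses $(\varphi,\varphi')\in Y_\ell\times Z_\ell$, and the first receives $\Psi(\varphi)-\Psi(\varphi')$. If its value is at most $\tau$, the marginals of an optimal strategy of the second player satisfy (4), because the circuits are closed under negation.

Otherwise there is a random circuit whose acceptance probability $g$ satisfies $\min_{Y_\ell}g-\max_{Z_\ell}g>\tau$. Draw $\lceil2(\ell+2)/\tau^2\rceil$ independent copies. By Hoeffding's inequality, their average at a given input differs from $g$ by $\tau/2$ or more with probability at most $2e^{-\ell-2}<2^{-\ell}$. So some sample is within $\tau/2$ of $g$ at every input. Comparing its average with a fixed threshold separates the two sets. ∎

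The following reduction needs no complexity assumption.

THEOREM 2. *Let $A$ be a polynomial method, let $\theta$ satisfy $D/\varepsilon>N$, and let $0<\beta,\delta<1$. Let $p$ be the least prime with $p\ge kq^2/\beta$. Then at least one of the following holds.*

(a) *There is a table $\Phi$ realizing a key such that $A$ fails on $P_2(\Phi)$ with probability at least*

$$(1-\beta)(1-N/R)-\delta.$$

*The size of this program is polynomial in $|\theta|$, $\ell$ and $1/\beta$.*

(b) *A circuit of size polynomial in $|\theta|$, $\ell$, $1/\beta$ and $1/\delta$ separates $Y_\ell$ from $Z_\ell$. The polynomial depends only on $A$.*

*If $A$ uses only levels $t\in[0,D]$, then $P_2$ may be replaced by $P_1$.*

*Proof.* The size bound in (a) follows from Lemma 3, since $k=O(|\theta|)$ and $p=O(kq^2/\beta)$.

(i) *Two events.* Let $\sigma$ be a key, and let $\Phi$ be any table whose open positions carry formulas of $Y_\ell$. Its closed positions may also carry satisfiable formulas. The right side of (3) is still defined, although it need not be a minimizer. Run $A$ on $P_2(\Phi)$ with these replies. Let $\mathcal W$ be the event that at most $w$ requests have $t>a$, some reply is nonzero, and the output $x$ has $\operatorname{val}(x)=a$.

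For an arbitrary table, let $\mathcal U$ be the event that $A$, when every reply is the origin, outputs a nonzero point $x\in B^n$ with $\alpha(x)=0$.

If $\Phi$ realizes $\sigma$, then Lemma 4 shows that success of $A$ implies $\mathcal W$ or $\mathcal U$, the random bits being the same in all these runs.

The event $\mathcal U$ can be decided in polynomial time from the table and the random bits and advice of $A$. By Lemma 3(ii), so can $\mathcal W$, if we are also given $\sigma$ and the satisfying assignments at the open positions. No assignment at a closed position is ever needed, whatever $A$ requests. Let $s\ge\ell$, polynomial in $|\theta|,\ell,1/\beta$, bound the sizes of circuits for these two computations.

Apply Lemma 6 with this $s$ and $\tau=\delta/M$. If its first alternative holds, we have (b). Assume therefore that $\mu_Y,\mu_Z$ satisfy (4).

(ii) *Changing the table.* Choose $a,z,\pi$ independently and uniformly. In the *real experiment*, draw the formulas independently, from $\mu_Y$ at open positions and from $\mu_Z$ at closed positions. In the *ideal experiment*, draw all of them independently from $\mu_Y$. We compare the two by a hybrid argument [4].

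Fix a key, and let $M_0$ be its number of closed positions. Change the distribution at these positions from $\mu_Z$ to $\mu_Y$, one position at a time. In one step, condition on the random bits of $A$ and on all the other formulas. These data, the key, the advice and the assignments at open positions are then constants. So the indicator of $\mathcal W$ is computed from the remaining formula by a circuit of size at most $s$. By (4), the step changes the probability of $\mathcal W$ by at most $\tau$. The total change is at most $M_0\tau$.

For $\mathcal U$, start from the real experiment and change the $M-M_0$ open positions from $\mu_Y$ to $\mu_Z$ in the same way. At the end no formula is satisfiable, so $\mathcal U$ is impossible by Lemma 3. Its real probability, given the key, is therefore at most $(M-M_0)\tau$.

Adding these estimates and averaging over keys, we obtain

$$\Pr\nolimits_{\rm real}[A\text{ succeeds}]\le\Pr\nolimits_{\rm ideal}[\mathcal W]+\delta. \tag{5}$$

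(iii) *The cards reveal almost nothing.* In the ideal experiment the table is independent of the key. Fix the table and the random bits of $A$. Since all formulas are satisfiable, $X(v,c)$ exists for every $v\in V$ and every card $c$.

The uniform bijection $\pi$ can be revealed as the run proceeds: a cell met for the first time receives a card that is uniform among the unused cards. Equivalently, draw a uniform ordering $c_1,\dots,c_{kp}$ of the cards, independent of $a$ and $z$, and give $c_i$ to the $i$th distinct *cell* met.

Using the same ordering, define an *auxiliary run*. In it, $c_i$ is given to the $i$th distinct *value* $\nu\ne\bot$ met, and the reply for that value is always $X(\nu,c_i)$. The reply for $\bot$ is still the origin. There are enough cards because $kp\ge q$.

The auxiliary run does not depend on $z$. For a fixed ordering, it is a deterministic procedure that sees only $\nu(a;t,\rho)$ and names $\operatorname{val}$ of its output. By Lemma 5, the conditions defining $\mathcal W$ fail in the auxiliary run with probability at least $1-N/R$.

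Now condition on $a$ and the ordering. This fixes the auxiliary run and the at most $q$ distinct values that it meets, while $z$ remains uniform. By Lemma 2(ii), these values have pairwise different coordinates $e_{k+z}$ with probability at least

$$1-\binom q2\frac{k-1}p\ge1-\beta.$$

When this happens they lie in different cells, and induction on the requests shows that the ideal run coincides with the auxiliary run. Therefore

$$1-\Pr\nolimits_{\rm ideal}[\mathcal W]\ge(1-\beta)(1-N/R). \tag{6}$$

(iv) By (5) and (6), the failure probability in the real experiment is at least the quantity in (a). Every table in that experiment realizes a key, so one of them satisfies (a). For $P_1$ the proof is the same, by the last assertion of Lemma 4. ∎

We use two hypotheses, of which the second is the stronger.

**(H1)** NP ⊄ P/poly.

**(H2)** For some $\gamma>0$, satisfiability of formulas of length $L$ has no circuits of size $2^{O(L^\gamma)}$.

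THEOREM 3. *Let $\theta_\lambda=(D,\varepsilon,q,w,\Gamma)$, $\lambda=1,2,\dots$, be parameter lists of length polynomial in $\lambda$ such that $D/\varepsilon>N(q,w)$. Let $A$ be a polynomial method.*

(i) *Assume (H1), and fix $d>0$. For infinitely many $\lambda$ there is a 0–1 linear program with two constraints, with $0\le f^*\le D$ and of size polynomial in $\lambda$, on which $A$ succeeds with probability at most*

$$\frac{N(q,w)}{\lceil D/\varepsilon\rceil}+\lambda^{-d}.$$

(ii) *Assume (H2). For infinitely many $\lambda$ there is such a program on which $A$ fails with positive probability.*

*If $A$ uses only levels $t\in[0,D]$, one constraint suffices in both statements.*

*Proof.* Valiant and Vazirani [13] give a randomized polynomial-time map on formulas with the following properties. Unsatisfiable formulas are sent to unsatisfiable formulas. A satisfiable formula of length $L$ is sent, with probability $\Omega(1/L)$, to one with exactly one satisfying assignment.

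Let $L^{r_0}$ bound the output length, and suppose that a circuit of size $S$ separates $Y_\ell$ from $Z_\ell$ for some $\ell\ge L^{r_0}$. Apply it to $O(L^2)$ independent images and take the disjunction. The error probability is below $2^{-L}$, so the random bits can be fixed. This gives a circuit of size polynomial in $S$ and $\ell$ for satisfiability at length $L$.

(i) Apply Theorem 2 with $\ell=\lambda$ and $\beta=\delta=\lambda^{-d}/2$. If (b) held for all large $\lambda$, satisfiability would have polynomial circuits. Hence (a) holds infinitely often, and it bounds the probability of success by $N/R+\beta+\delta$.

(ii) Let $|\theta_\lambda|=O(\lambda^{r_1})$ with $r_1\ge1$, and fix an integer $r\ge r_0r_1/\gamma$. Apply Theorem 2 with $\ell=\lambda^r$, $\beta=1/2$ and $\delta=1/(4R)$. Since $R=2^{O(\lambda^{r_1})}$, the circuits in (b) have size $2^{O(\lambda^{r_1})}$. If they existed for all large $\lambda$, the choice $\lambda=\lceil L^{r_0/r}\rceil$ would contradict (H2). Hence (a) holds infinitely often. As $N\le R-1$, the failure probability is then at least $1/(4R)$. ∎

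We finish with the cases $w=q$ and $w=0$, which correspond to the two algorithms of [11]. In both corollaries $D,\varepsilon,\Gamma$ have length polynomial in $\lambda$. The lower bounds refer, as in Theorem 3, to two-constraint programs of polynomial size for infinitely many $\lambda$.

COROLLARY 1. *With weights up to $\Gamma$ and no limit on overshoots,*

$$q^*=\left\lceil\log_2\Big(1+\frac{D}{(\Gamma+1)\varepsilon}\Big)\right\rceil$$

*evaluations suffice. Consider a polynomial method limited to $q^*-j$ evaluations, where $1\le j<q^*$.*

(i) *Under (H1), its worst-case probability of success is at most $2^{1-j}+\lambda^{-d}$, for any fixed $d>0$.*

(ii) *It cannot always succeed if (H2) holds, or if (H1) holds and $D/\varepsilon$ is polynomially bounded in $\lambda$.*

*Proof.* We have $N(q,q)=(\Gamma+1)(2^q-1)$, so Theorem 1 gives sufficiency. For $q=q^*-j$,

$$D/\varepsilon>(\Gamma+1)(2^{q+j-1}-1)\ge2^{j-1}N(q,q),$$

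and Theorem 3 applies. When $R$ is polynomially bounded, use $N/R\le1-1/R$ and choose $d$ with $\lambda^{-d}<1/R$ for large $\lambda$. ∎

COROLLARY 2. *Assume (H1), and let $D/\varepsilon>1$ be polynomially bounded in $\lambda$. A polynomial method that uses $\rho=1$, keeps $t\le f^*$ and always finds an ε-optimal solution needs $\lceil D/\varepsilon\rceil$ evaluations in the worst case.*

*Proof.* Take $\Gamma=1$, $w=0$ and $q=R-1$, so that $N=R-1<D/\varepsilon$. Apply Theorem 3(i) with $d$ chosen as in the previous proof. ∎

REMARK 3.1.

(1) Hypothesis (H1) is necessary. If NP ⊆ P/poly, then a polynomial method solves every 0–1 linear program without any evaluation.

(2) The programs are linear, so they satisfy the convexity and Lipschitz assumptions of [11]. The choice $D/\varepsilon=2^\lambda$ is allowed in Corollary 1, and it makes this ratio exponential in a fixed power of the program size.

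## 4. Numerical values

Table 1 gives the least $q$ for which the threshold (1) reaches $D/\varepsilon=10^6$.

*Table 1.* Least number of evaluations according to (1)

| Overshoots allowed | $\Gamma=1$ | $\Gamma=1000$ |
|---|---|---|
| 0 | 1 000 000 | 1000 |
| 1 | 1413 | 45 |
| 2 | 181 | 19 |
| no limit | 19 | 10 |

The two bounds of [11], which concern $\Gamma=1$, give $10^6$ and 20 evaluations. When overshoots are unrestricted, doubling $\Gamma+1$ saves about one evaluation. The threshold for a single evaluation is reached only when $\Gamma\ge D/\varepsilon-1$, which is the size of a classical exact penalty weight.

## 5. Conclusion

Unless NP ⊆ P/poly, the logarithmic bound of Mauricio and Maculan can be improved only by an additive constant, whatever polynomial-time use is made of the coefficients and of earlier minimizers. Under (H2), formula (1) is the exact threshold for polynomial methods that never fail.

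These are worst-case results, and they count evaluations of the penalty of the given program, with one common weight on the constraints. They do not cover methods that submit other programs to the subproblem solver, for example after fixing variables or adding cuts. Some restriction of this kind is needed, since one unrestricted call solves (P). We do not know whether the lower bound remains true for a single constraint when levels outside $[0,D]$ are permitted.
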